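# Integer Programming Formulations of Nearly Minimum Size for the k Hop-Constrained Paths Problem with Fixed k and L

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$ hop-constrained paths problem asks for a cheapest subgraph in which two given nodes are joined by $k$ node- (resp., edge-) disjoint paths of at most $L$ edges. Huygens and Mahjoub formulated it in the design variables for $k=2$ and $L=4$. On the complete graph $K_n$, their systems have $\Theta(n6^n)$ inequalities in the node case and $\Theta(9^n)$ in the edge case. We show that the smallest such formulations have $\Theta(n4^n)$ and $\Theta(n^25^n)$ inequalities. For all fixed $k,L\ge2$ and both versions, we then give a formulation whose size is minimum up to a polynomial factor on every graph. On $K_n$ this size is $\beta^n$, up to a polynomial factor, for an explicitly defined integer $\beta$. For fixed $k\ge3$, the base $\beta$ is doubly exponential in $L$. For $k=2$ it is at least exponential.

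**Keywords:** survivable network; disjoint paths; hop-constraint; integer programming formulation; relaxation complexity

## 1. INTRODUCTION

A communication network can withstand failures if its terminals are connected by several disjoint routes. Every link of a route adds delay, so these routes should also be short. Cutting plane methods for designing such networks often use one variable per link and no others. This keeps the number of variables low, at the price of many constraints. We study how many are needed, and which ones.

Let $G=(N,E)$ be a graph with edge costs and terminals $s,t$, and let $k,L\ge2$. An *$L$-$st$-path* is an $st$-path with at most $L$ edges. The *$k$ Hop-constrained Paths Problem* ($k$HPP) asks for a cheapest edge set containing $k$ pairwise disjoint $L$-$st$-paths. In the *edge* $k$HPP, disjoint paths share no edge. In the *node* $k$HPP, they share no inner node either. For $k=2$ we write THPP.

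An edge set containing such paths is *feasible*. A *natural formulation* is a system of linear inequalities whose solutions in $\{0,1\}^E$ are exactly the incidence vectors of the feasible sets. Its *size* is its number of inequalities, and $\rho(G)$ denotes the minimum size, arbitrary real coefficients being allowed. Excluding the infeasible sets one by one gives $\rho(G)\le2^{|E|}$.

Huygens and Mahjoub [7] gave natural formulations of the THPP for $L=4$. On $K_n$, their sizes are $\Theta(n6^n)$ in the node case and $\Theta(9^n)$ in the edge case. We improve their two main theorems as follows.

- For $L=4$, we give formulations of size $O(n^{k-1}4^n)$ for the node $k$HPP with fixed $k$, and $O(n^25^n)$ for the edge THPP. On $K_n$, both sizes are minimum up to a constant factor (Theorems 1 and 2).
- For all $k,L$ and both versions, we give a formulation of size at most $|E|^{kL}\rho(G)$ on every graph $G$ (Theorem 3).
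- For fixed $k,L$, we show that $\rho(K_n)$ equals $\beta^n$ up to a polynomial factor, where $\beta$ is an integer defined by a finite problem (Theorem 4).
- For fixed $k\ge3$, we prove that $\beta=2^{2^{\Theta(L)}}$. For $k=2$ we obtain only $2^{\Omega(L)}\le\beta\le2^{2^{O(L)}}$ (Theorem 5).

The path-cut inequalities underlying [7] are due to Dahl [2]. For $L\le3$, Huygens et al. [8] describe the edge THPP polytope, and Diarrassouba et al. [3, 4] formulate the edge and node problems for all $k$. Valid inequalities for the node problem with $L=4$ are also studied in [4]. Botton et al. [1] formulate the edge problem for all $k$ and $L$ using additional flow variables, and show that their Benders cuts include the earlier inequalities for $L\le4$. To our knowledge, the minimum size of a formulation has not been studied for these problems.

For general sets of 0–1 points, this minimum was introduced by Jeroslow [10]. Kaibel and Weltge [11] study the closely related relaxation complexity, and show that it is $2^{\Theta(n)}$ for connected subgraphs, spanning trees and tours. Our general formulation combines the tight span of Isbell [9] and Dress [5] with the set-pair method of Tuza [15]. Nagy and Patkós [13] use that method in a similar spirit to count maximal intersecting families.

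Graphs are undirected and loopless, and may have parallel edges unless called simple. The graph $K_n$ is simple. We put $n=|N|$ and $m=|E|$, and assume that $E$ is feasible. The incidence vector of $F$ is $x^F$, and $x(F)=\sum_{e\in F}x(e)$. We say that $F$ satisfies or violates an inequality if $x^F$ does. An inequality is *valid* if all feasible sets satisfy it. We write $[V,W]$ for the set of edges between $V$ and $W$, and $\|\cdot\|$ for the maximum norm.

Section 2 contains three lemmas used throughout. Sections 3 and 4 treat the node and edge problems for $L=4$. Section 5 gives the general formulation, Section 6 estimates $\beta$, and Section 7 concludes.

## 2. PRELIMINARY RESULTS

Our lower bounds rest on the fact that one inequality cuts off few maximal infeasible sets. The argument follows the analysis of maximal false points of threshold functions by Peled and Simeone [14].

**Lemma 1.** *A valid inequality is violated by at most $m^{kL}$ maximal infeasible sets. These sets can be numbered $F_1,\dots,F_q$ so that $|F_i\setminus F_j|<kL$ whenever $i<j$.*

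**Proof.** Let $ax\ge b$ be valid, and let $E^-=\{e:a(e)<0\}$. Replace the negative coefficients by zero, and $b$ by $b-a(E^-)$. The new inequality is valid, because adding $E^-$ to a feasible set keeps it feasible. Every set violating the old inequality violates the new one. So we may assume $a\ge0$.

Order $E$ by nondecreasing coefficient. Let $F$ be maximal infeasible with $a(F)<b$, and let $e$ be the first edge not in $F$. Then $F+e$ contains a feasible set $S$ with $e\in S$ and $|S|\le kL$. If some $e'\in F\setminus S$ came after $e$, we would have
$$a(F)\ge a(S-e)+a(e')\ge a(S)\ge b.$$
Hence $F$ consists of all edges before $e$ and a set $X$ of fewer than $kL$ edges after $e$. The nonempty set $X+e$ determines $F$, which gives the bound. Numbering the sets by the position of $e$ gives the second assertion. ■

Let $U$ be a finite set containing $s$ and $t$. Let $d$ assign an integer $d(u,v)\in\{2,\dots,L+1\}$ to each unordered pair of distinct elements of $U$. No triangle inequality is required. A *label* is a map $f:U\to\{1,2,\dots\}$ such that
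$$f(u)+f(v)\ge d(u,v)\qquad\text{for all }u\ne v.$$
Let $\Lambda(d)$ be the set of componentwise minimal labels. Their values are at most $L$. This set is a discrete variant of the tight span, and the next lemma adapts the standard retraction onto it [5].

**Lemma 2.** *There is a map $r$ from labels to $\Lambda(d)$ such that $r(f)\le f$ and $\|r(f)-r(g)\|\le\|f-g\|$ for all labels $f,g$.*

**Proof.** For each $u\in U$, in a fixed order, replace $f(u)$ by
$$\max\Big\{1,\ \max_{v\ne u}\big(d(u,v)-f(v)\big)\Big\}.$$
Each step produces a label, increases no value, and does not increase the distance between two labels. After its step, $u$ has value 1 or occurs in a tight constraint. Later steps preserve this, so the final label is minimal. ■

Suppose now that $U\subseteq N$. A *detour* is a path between distinct nodes of $U$ that has at least one inner node and no inner node in $U$. A *labeling* $\varphi$ assigns a label $\varphi_w\in\Lambda(d)$ to each $w\in N\setminus U$. Let $E_\varphi$ consist of

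- the edges $uw$ with $u\in U$, $w\notin U$ and $\varphi_w(u)=1$, and
- the edges $ww'$ with $w,w'\notin U$ and $\|\varphi_w-\varphi_{w'}\|\le1$.

**Lemma 3.** *Let $F\subseteq E$ have no edge with both ends in $U$. Then $F\subseteq E_\varphi$ for some labeling $\varphi$ if and only if, for all $u\ne v$ in $U$, every $uv$-detour in $F$ has length at least $d(u,v)$.*

**Proof.** If $(u,w_1,\dots,w_p,v)$ is a detour in $E_\varphi$, then $\varphi_{w_p}(u)\le p$ and $\varphi_{w_p}(v)=1$. Thus $d(u,v)\le p+1$.

Conversely, for $w\notin U$ and $u\in U$, let $f_w(u)$ be the minimum of $L$ and the lengths of the $uw$-paths in $F$ that meet $U$ only in $u$. Take $u\ne v$. If $f_w(u)$ or $f_w(v)$ equals $L$, their sum is at least $L+1$. Otherwise, the union of the two corresponding paths contains a $uv$-detour. In both cases $f_w(u)+f_w(v)\ge d(u,v)$, so $f_w$ is a label.

An edge $uw\in F$ gives $f_w(u)=1$. An edge $ww'\in F$ outside $U$ gives $\|f_w-f_{w'}\|\le1$. By Lemma 2, we may take $\varphi_w=r(f_w)$. ■

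## 3. FORMULATION FOR THE NODE kHPP WHEN L = 4

Let $V_0,\dots,V_5$ partition $N$, with $V_0=\{s\}$, $V_5=\{t\}$, and the other classes possibly empty. In this article, a *4-path-cut* is the set of edges joining nonconsecutive classes of such a partition. There are at most $4^{n-2}$ of them.

For $U=\{s,t\}$ and $d(s,t)=5$, the minimal labels are $(i,5-i)$, $i=1,\dots,4$. Hence, by Lemma 3, an edge set contains no 4-$st$-path if and only if it avoids some 4-path-cut.

Consider the following path-cut inequalities (compare [4, 7]):
$$x(T)\ge k-|Z|\quad\text{for all }Z\subseteq N\setminus\{s,t\}\text{ with }|Z|<k\text{, and all 4-path-cuts }T\text{ of }G-Z.\tag{1}$$

Their sufficiency follows from a theorem of Lovász et al. [12]: if $s$ and $t$ are nonadjacent, the maximum number of node-disjoint 4-$st$-paths equals the minimum number of nodes other than $s,t$ meeting all 4-$st$-paths. The new part of the next result is the lower bound.

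**Theorem 1.** *For $L=4$, system (1) is a natural formulation of the node $k$HPP. For fixed $k$, its size is $O(n^{k-1}4^n)$, and $\rho(K_n)=\Theta(n^{k-1}4^n)$.*

**Proof.** Among $k$ disjoint 4-$st$-paths, at least $k-|Z|$ avoid $Z$, and each of these meets $T$. So (1) is valid.

Let $F$ be infeasible, with $h$ edges in $[s,t]$. By [12], some set $Z$ of at most $k-h-1$ nodes meets all 4-$st$-paths of $F\setminus[s,t]$. Some 4-path-cut $T$ of $G-Z$ therefore has $x^F(T)=h<k-|Z|$. Thus (1) is a formulation, and the bound on its size is immediate.

For the lower bound, partition the nonterminal nodes of $K_n$ into a set $Z$ of $k-1$ nodes and classes $V_1,\dots,V_4$. We require each $V_i$ to contain a group of $4k$ nodes fixed in advance. Take all edges of $K_n$ except those of the resulting 4-path-cut of $K_n-Z$. This set violates (1). Adding any edge creates a 4-$st$-path avoiding $Z$, which is disjoint from the paths $(s,z,t)$, $z\in Z$. We obtain $\Omega(n^{k-1}4^n)$ maximal infeasible sets.

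Let $F_1,\dots,F_q$ be those among them that violate a given valid inequality, numbered as in Lemma 1. A node joined to a fixed group in $F_i$ is still joined to it in every later $F_j$, since otherwise $|F_i\setminus F_j|\ge4k$. Hence $Z$ never changes, and nodes can move only from $V_1$ to $V_2$ or from $V_4$ to $V_3$. Each move is permanent and puts a new edge at $s$ or $t$ into $F_1\setminus F_q$. Therefore $q\le4k$, and the lower bound follows. ■

## 4. FORMULATION FOR THE EDGE THPP WHEN L = 4

The inequalities
$$x(T)\ge2\qquad\text{for all 4-path-cuts }T\tag{2}$$
are valid for the edge THPP. Now choose distinct nodes $u,v\notin\{s,t\}$, and partition the remaining nonterminal nodes into five possibly empty classes $A,B,C,D,M$. Consider
$$ax\ge4,\tag{3}$$
where

- $a(e)=0$ inside a class and on $[s,A]$, $[A,B]$, $[B,C]$, $[C,D]$, $[D,t]$, $[M,B\cup C]$, $[u,A\cup B\cup M]$ and $[v,C\cup D\cup M]$;
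- $a(e)=1$ on $[s,u]$, $[u,v]$, $[v,t]$, $[A,M]$, $[M,D]$, $[u,C]$ and $[B,v]$;
- $a(e)=2$ elsewhere.

These are special two-layered 4-path-cut inequalities of [7]. Their first layer is $(\{s\},A,\{u\},M,\{v\},D,\{t\})$ and their second is $(\emptyset,B,C,\emptyset)$.

To check validity, use the functions $\sigma$ and $\tau$ below.

| | $s$ | $A$ | $u$ | $B$ | $M$ | $C$ | $v$ | $D$ | $t$ |
|---|---|---|---|---|---|---|---|---|---|
| $\sigma$ | 0 | 1 | 2 | 2 | 3 | 3 | 4 | 4 | 5 |
| $\tau$ | 5 | 4 | 4 | 3 | 3 | 2 | 2 | 1 | 0 |

Both change by at most 1 along an edge of coefficient 0. Every edge $ww'$ of coefficient 1 has $\sigma(w)+\tau(w')\ge4$ in both orientations. So an $st$-path of weight at most 1 has at least five edges, and (3) is valid.

**Theorem 2.** *For $L=4$, inequalities (2) and (3) form a natural formulation of the edge THPP, of size at most $4^{n-2}+(n-2)(n-3)5^{n-4}$. Moreover, $\rho(K_n)=\Theta(n^25^n)$.*

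**Proof.** Let $F$ be infeasible and satisfy (2). Then $F-e$ contains a 4-$st$-path for every edge $e$. In particular, $F$ has no edge in $[s,t]$. The structure described in the next two claims was found in [7, proof of Theorem 3]. We give a different derivation.

**Claim 1.** *$F$ contains a path $P_0=(s,u,v,t)$ with edges $e_1,e_2,e_3$. The set $F\setminus P_0$ contains an $su$-path $R_1$ and a $vt$-path $R_3$, each of length at most 2.*

*Proof.* Form a digraph on $s$, $t$ and the pairs $(w,i)$, where $w\in N\setminus\{s,t\}$ and $i=1,2,3$. Edges $sw$ and $wt$ of $F$ give arcs $s\to(w,1)$ and $(w,3)\to t$. Every other edge $ww'$ of $F$ gives arcs $(w,i)\to(w',i+1)$ and $(w',i)\to(w,i+1)$ for $i=1,2$. Add two parallel *idle* arcs $(w,i)\to(w,i+1)$ for all $w$ and $i=1,2$.

Every 4-$st$-path of $F$ lifts to a directed $st$-path, so no single arc separates $s$ from $t$. By Menger's theorem there are two arc-disjoint directed $st$-paths. Choose them with the fewest nonidle arcs. They project to walks $W,W'$ of four steps, some possibly idle. As $F$ is infeasible, these walks share an edge. Each of them uses it at step 2 or 3.

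If the walks used an edge at the same step, they would do so in opposite directions. We could then replace both arcs by idle arcs and exchange the continuations, contrary to our choice. So no edge is shared at the same step. We may assume that $W$ traverses an edge $e_2$ from $u$ to $v$ at step 2, and that $W'$ uses $e_2$ at step 3.

Suppose $W'$ goes from $v$ to $u$. Form one path from the first step of $W$, two idle steps at $u$, and the last step of $W'$. Form another from the first two steps of $W'$ and the last two of $W$. These are arc-disjoint and have fewer nonidle arcs, which is impossible.

Thus $W'$ also goes from $u$ to $v$. Let $e_1$ be the first edge of $W$ and $e_3$ the last edge of $W'$. The first two steps of $W'$ give $R_1$, and the last two steps of $W$ give $R_3$. □

**Claim 2.** *Every 4-$st$-path of $F$ contains at least two edges of $P_0$. The set $F\setminus P_0$ contains a $uv$-path $R_2$ of length at most 2.*

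*Proof.* A 4-$st$-path $Q$ of $F$ shares an edge with every $st$-walk of length at most 4 in $F$, and in particular with $P_0$.

Suppose $Q\cap P_0=\{e_1\}$. As $Q$ meets the walk $R_1e_2e_3$, it contains an edge of $R_1$. This forces $R_1=(s,w,u)$ and $Q=(s,u,w,\dots)$. Replacing the first two edges of $Q$ by $sw$ gives a 4-$st$-path disjoint from $P_0$, a contradiction. The case $Q\cap P_0=\{e_3\}$ is symmetric.

A 4-$st$-path of $F-e_2$ therefore has the form $e_1R_2e_3$, which provides $R_2$.

Finally, suppose $Q\cap P_0=\{e_2\}$. Then $Q$ contains an edge of $R_2$. Hence $R_2+e_2$ is a triangle, and $Q$ uses two of its sides. Replacing them by the third side again gives a 4-$st$-path disjoint from $P_0$. □

By Claim 2, the set $F\setminus P_0$ has no $sv$- or $ut$-path of length at most 3, and no 4-$st$-path. It has no edge parallel to an edge of $P_0$ either, since $R_1$ or $R_2$ would extend that edge to an $sv$- or $ut$-walk of length at most 3. So Lemma 3 applies to $F\setminus P_0$, with $U=\{s,u,v,t\}$ and
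$$d(s,v)=d(u,t)=4,\qquad d(s,t)=5,\qquad d=2\text{ otherwise}.$$

A minimal label satisfies $f(v)=\max\{1,4-f(s)\}$ and $f(u)=\max\{1,4-f(t)\}$. It also satisfies $f(s)+f(t)\ge5$, with equality if either term is 4. Listed in the order $s,u,v,t$, the minimal labels are therefore
$$(1,1,3,4),\quad(2,1,2,3),\quad(3,2,1,2),\quad(4,3,1,1),\quad(3,1,1,3).$$
Let $A,B,C,D,M$ be the corresponding classes of the labeling $\varphi$ given by Lemma 3. Then $E_\varphi$ is exactly the set of edges of coefficient 0 in (3). Thus $ax^F=3$. This proves that (2) and (3) form a formulation, and the bound on its size is immediate.

For the lower bound, require each of the five classes in $K_n$ to contain a fixed group of eight nodes. Take all edges of coefficient 0, together with $P_0=(s,u,v,t)$. This gives $(n-42)(n-43)5^{n-44}$ infeasible sets.

These sets are maximal. Up to reversing $s$ and $t$, an added edge is of one of the following kinds, where a class name stands for a suitable node of that class.

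- It lies in $[s,\{v,t\}\cup B\cup C\cup D\cup M]$, $[A,C\cup D]$ or $[u,D]$. It then forms a 4-$st$-path with edges of coefficient 0, and this path is disjoint from $P_0$.
- It lies in $[u,C]$. It then gives the paths $(s,u,C,D,t)$ and $(s,A,u,v,t)$.
- It lies in $[A,M]$. It then gives the paths $(s,A,M,v,t)$ and $(s,u,v,D,t)$.

**Claim 3.** *A valid inequality cuts off at most 64 of these sets.*

*Proof.* Number the violating sets $F_1,\dots,F_q$ as in Lemma 1, so that $|F_i\setminus F_j|\le7$ for $i<j$. The role of a node outside the fixed groups determines the groups to which it is joined:

| Role | $A$ | $u$ | $B$ | $M$ | $C$ | $v$ | $D$ |
|---|---|---|---|---|---|---|---|
| Groups | $AB$ | $ABM$ | $ABCM$ | $BCM$ | $BCDM$ | $CDM$ | $CD$ |

No node can lose a group as the index increases. So roles can only advance along
$$A\to u\to B,\qquad D\to v\to C,\qquad M\to B,\qquad M\to C.$$

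A node that leaves role $u$ is joined to $s$ in $F_1$ but not in $F_q$. The same holds for $v$ and $t$. Hence the pair $(u,v)$ changes at most seven times, and the sequence splits into at most eight runs in which this pair is constant.

Within a run, each step moves some node permanently from $A\cup D\cup M$ to $B\cup C$. That node loses an edge to $s$, $t$, $u$ or $v$. So a run has at most eight members. □

Every formulation must cut off all these sets, and the lower bound follows. ■

## 5. FORMULATION FOR ARBITRARY k AND L

In Section 4, a few nodes carried the obstruction, and the others were classified by minimal labels. We now show that this holds in general. Throughout Sections 5 and 6, one of the two versions of the problem is fixed.

A *pattern* $(U,H,d)$ consists of $U$ and $d$ as in Section 2, together with a set $H$ of edges on $U$. Its *network* has node set $U$. It contains the edges of $H$, each of length 1, and $k$ parallel *links* of length $d(u,v)$ for every pair $u,v$.

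The pattern is *deficient* if its network has no $k$ disjoint $st$-paths of length at most $L$. A deficient pattern is *saturated* if lowering any one value $d(u,v)\ge3$ by 1 destroys deficiency. Every deficient pattern can be made saturated by lowering $d$.

Put $\kappa=2k+2L\binom{kL}{L}$. The *pattern inequalities* are
$$x\big(E\setminus(H\cup E_\varphi)\big)\ge1,\tag{4}$$
for all saturated patterns with $U\subseteq N$, $H\subseteq E$ and $|U|\le\kappa$, and all labelings $\varphi$.

The bound on $|U|$ comes from a known kernel argument, essentially that of Tuza [15]. We include it in the form needed here.

**Lemma 4.** *Let $\mathcal F$ be a finite family of nonempty sets of size at most $L$, no $k$ of them pairwise disjoint. There is a set $Y$ with $|Y|\le k-1+L\binom{kL}{L}$ such that no $k$ members of $\mathcal F$, repetitions allowed, have pairwise disjoint intersections with $Y$.*

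**Proof.** Consider the families $\mathcal A$ of nonempty sets of size at most $L$, no $k$ of them pairwise disjoint, such that every member of $\mathcal F$ contains a member of $\mathcal A$. Choose one minimizing $\sum_{X\in\mathcal A}|X|$, and let $Y$ be its union. Only the bound on $|Y|$ needs proof.

At most $k-1$ members of $\mathcal A$ are singletons. Among the other members, choose $X_1,\dots,X_p$ greedily until their whole union is covered, each $X_i$ containing an element $y_i$ that lies in no earlier $X_j$.

By minimality, $X_i$ cannot be replaced by $X_i-y_i$. So some $k-1$ pairwise disjoint members of $\mathcal A$ have a union $Y_i$ that misses $X_i-y_i$. Every member of $\mathcal A$ meets $Y_i$. Hence
$$X_i\cap(Y_i-y_i)=\emptyset,\qquad X_j\cap(Y_i-y_i)\ne\emptyset\quad\text{for }j<i.$$
Frankl's theorem [6] states that a sequence of pairs of sets with these intersection properties, and with sizes at most $a$ and $b$, has at most $\binom{a+b}{a}$ terms. With $a=L$ and $b=(k-1)L$, this gives $p\le\binom{kL}{L}$. ■

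**Theorem 3.** *For all $k,L\ge2$ and every graph $G$, system (4) is a natural formulation of the $k$HPP. Keeping one inequality for each inclusionwise minimal support leaves a formulation of size at most $m^{kL}\rho(G)$.*

**Proof.** Suppose $H\cup E_\varphi$ contains $k$ disjoint $L$-$st$-paths. Replace each detour of the $j$th path by the $j$th link between its ends. By Lemma 3, no length increases. This contradicts deficiency, so (4) is valid.

Now let $F$ be infeasible. Represent each $L$-$st$-path of $F$ by a set. In the edge version, take its edges. In the node version, take its inner nodes, or its only edge if it has length 1. Paths are disjoint exactly when their sets are. Apply Lemma 4 to these sets.

Let $U$ consist of $s$, $t$, the nodes in $Y$ and the ends of the edges in $Y$. Then $|U|\le\kappa$. Let $H$ be the set of edges of $F$ with both ends in $U$. Let $d_0(u,v)$ be the minimum of $L+1$ and the lengths of the $uv$-detours in $F$.

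The pattern $(U,H,d_0)$ is deficient. Otherwise, take $k$ disjoint $st$-paths of length at most $L$ in its network. Replace their links by detours of $F$ of the same lengths, and shorten the resulting walks to paths. Detours contribute no inner node or edge belonging to $Y$. So the sets representing the new paths are pairwise disjoint on $Y$, a contradiction.

Lower $d_0$ to obtain a saturated pattern $(U,H,d)$. Lemma 3 gives a labeling with $F\setminus H\subseteq E_\varphi$. Thus $F$ violates (4).

We have shown that every set $H\cup E_\varphi$ is infeasible, and that every infeasible set lies in one of them. The minimal supports in (4) are therefore the complements of the maximal infeasible sets. By Lemma 1, there are at most $m^{kL}\rho(G)$ of these. ■

Let $\beta=\beta(k,L)$ be the largest value of $|\Lambda(d)|$ over saturated patterns with $H$ simple and $|U|\le\kappa$. Up to isomorphism there are finitely many such patterns, and $\beta\le L^\kappa$.

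**Theorem 4.** *Fix $k,L\ge2$. There is a constant $c$ such that, for all large $n$, system (4) has size at most $n^c\beta^n$ on every simple graph with $n$ nodes, and*
$$n^{-c}\beta^n\le\rho(K_n)\le n^c\beta^n.$$
*Moreover, $|\Lambda(d)|\le\beta$ for every saturated pattern with $H$ simple, whatever the size of $U$.*

**Proof.** A simple graph carries $O(n^\kappa)$ patterns with $|U|\le\kappa$. Each saturated one has at most $\beta^n$ labelings. This gives the upper bounds.

Fix any saturated pattern $(U,H,d)$ with $H$ simple, put $\lambda=|\Lambda(d)|$, and place the pattern in $K_n$. For each minimal label, reserve $kL$ nodes outside $U$ that always receive this label. The remaining $n-O(1)$ nodes outside $U$ are labeled freely. Write $F_\varphi=H\cup E_\varphi$. As in the proof of Theorem 3, this set is infeasible.

**Claim 1.** *For $f\in\Lambda(d)$ and $u\in U$, there are minimal labels $f=f_1,\dots,f_p$ with $p\le f(u)$, $f_p(u)=1$ and $\|f_i-f_{i+1}\|\le1$ for $i<p$.*

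*Proof.* If $f(u)>1$, decrease $f(u)$ by 1 and increase all other values by 1. This gives a label $g$. Since $r(f)=f$, Lemma 2 yields $\|r(g)-f\|\le1$ and $r(g)(u)<f(u)$. Repeat with $r(g)$. □

So a node labeled $f$ can be joined to $u$ in $E_\varphi$ by a path of length at most $f(u)$ whose inner nodes are reserved.

Each link $uv$ can also be realized by a detour through reserved nodes, of length at most $d(u,v)$. To see this, apply $r$ to the label with value 1 at $u$, value $d(u,v)-1$ at $v$, and value $L$ elsewhere. A node with the resulting label is adjacent to $u$, and Claim 1 joins it to $v$.

**Claim 2.** *If $\varphi$ and $\psi$ differ at more than $(k-1)\lambda^2$ nodes, then $F_\varphi\cup F_\psi$ is feasible.*

*Proof.* There are distinct minimal labels $f,g$ and free nodes $w_1,\dots,w_k$ with $\varphi_{w_j}=f$ and $\psi_{w_j}=g$ for all $j$. By minimality, $\min\{f,g\}$ is not a label. Hence $f(u)+g(v)<d(u,v)$ for some $u\ne v$. In particular, $d(u,v)\ge3$.

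Lower $d(u,v)$ by 1. By saturation, the network now has $k$ disjoint $st$-paths of length at most $L$. If the $j$th path uses a link $uv$, replace it by a detour through $w_j$, going from $u$ to $w_j$ in $F_\varphi$ and from $w_j$ to $v$ in $F_\psi$. This detour has length at most $f(u)+g(v)$. Replace every other link by a detour through reserved nodes.

Fewer than $kL$ inner nodes are needed in all, so they can be chosen distinct. We obtain $k$ disjoint $L$-$st$-paths. □

By Claim 2, a maximal infeasible set contains $F_\varphi$ for at most $(n\lambda)^{(k-1)\lambda^2}$ of the $\lambda^{n-O(1)}$ labelings. Lemma 1 now gives $\rho(K_n)\ge n^{-O(1)}\lambda^n$. Comparison with the upper bound shows that $\lambda\le\beta$. A pattern with $\lambda=\beta$ gives the stated lower bound. ■

By Theorems 1 and 2, $\beta(k,4)=4$ in the node version, and $\beta(2,4)=5$ in the edge version.

## 6. GROWTH OF THE BASE

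The generalized two-layered inequalities of [7] use $O(L)$ classes. On $K_n$, they therefore number at most $(O(L))^n$, as do the cut and path-cut inequalities. We show that, for large $L$, every formulation needs far more.

**Theorem 5.** *Let $L\ge9$ and $h=\lfloor(L-9)/8\rfloor$. In both versions,*
$$\beta(2,L)\ge2^h+1,\qquad\beta(k,L)\ge2^{2^h}\quad\text{for }k\ge3.$$
*For fixed $k\ge2$ we have $\beta(k,L)\le2^{2^{O(L)}}$. Hence $\beta(k,L)=2^{2^{\Theta(L)}}$ for fixed $k\ge3$.*

**Proof.** The upper bound follows from $\beta\le L^\kappa$ and $\binom{kL}{L}\le(ek)^L$.

For the lower bounds, first let $k=3$. Build a graph with layers $0,\dots,2h$, whose nodes are indexed by integers.

- Layer 0 is $\{-1,0,1\}$.
- Node $i$ of an even layer other than the last is joined to nodes $2i-1,2i,2i+1$ of the next layer.
- Node $i$ of an odd layer is joined to nodes $i,i+1$ of the next layer.

Each layer after layer 0 consists of the nodes so obtained. Now replace every node by an edge. Its first end receives the edges from the preceding layer, and its second end those to the following layer. Call the resulting graph $R$. The first ends in layer 0 are its *entries*, and the second ends in the last layer are denoted by $p_i$.

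A *forward* path runs through the layers in order, from an entry to some $p_i$. It has $4h+1$ edges. Put $I=\{0,\dots,2^h-1\}$.

**Claim 1.** *Edge-disjoint forward paths end in the same order as they begin. For every $i\in I$, there are node-disjoint forward paths from the three entries to $p_{i-1},p_i,p_{i+1}$.*

*Proof.* Edge-disjoint forward paths have different indices in every layer. If $i<j$, no successor of $i$ exceeds a successor of $j$. So order is preserved.

For the second assertion, a triple $(j-1,j,j+1)$ in an even layer can advance to $(2j-1,2j,2j+1)$, and then be shifted by 0 or 1. Choose the shifts according to the binary digits of $i$. □

Take a copy $R'$ of $R$, with final nodes $q_i$. Add the edges $p_iq_{i+2}$ and $p_{i+2}q_i$ whenever their ends exist. Put $\ell=L-8h-9$, and add the following paths, called *stems*, with new inner nodes:

- from $s$ to the entries $-1,0,1$ of $R$, of lengths $\ell+1,\ \ell+3,\ \ell+5$, respectively;
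- from $t$ to the entries $-1,0,1$ of $R'$, of lengths $1,\ 2,\ 5$, respectively.

Let $(U,H)$ be this simple graph. For distinct $i,j\in I$, set
$$d(p_i,p_j)=d(q_i,q_j)=d(p_i,q_j)=2.$$
Set $d=L+1$ on all other pairs, so that their links cannot be used.

**Claim 2.** *The pattern $(U,H,d)$ is deficient. For each $i\in I$, the edges of $H$ and one link $p_iq_i$ of length 2 contain three node-disjoint $st$-paths of length $L$.*

*Proof.* Suppose the network has three edge-disjoint $st$-paths of length at most $L$. Together they use all six stems.

Give the nodes of $R$ and $R'$ their natural heights. These run from 0 at the entries of $R$, through $4h+1$ at the $p_i$ and $4h+2$ at the $q_i$, to $8h+3$ at the entries of $R'$. Between its stems, each path has length at least $8h+3$. So its two stems have total length at most $\ell+6$.

It follows that the path entering at $1$ leaves at $-1$, and the path leaving at $1$ enters at $-1$. Neither has any length to spare. The remaining, *central*, path enters and leaves at 0 and has one unit to spare.

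Compare the length of a step with the height it gains. The excess is 0 for an ascending edge, 1 for an ascending link, and at least 2 for any other step. So all three paths ascend at every step, and only the central one can use a link.

Let the central path cross from $p_i$ to $q_j$. By Claim 1, the path entering at $-1$ crosses from an index at most $i-1$ to an index at least $j+1$. Its crossing edge raises the index by at most 2, so $j\le i$. Symmetrically, the path entering at $1$ gives $j\ge i$. But there is no edge or usable link $p_iq_i$, a contradiction.

For the second assertion, take the triples of Claim 1 in $R$ and $R'$. Join them by the edges $p_{i-1}q_{i+1}$ and $p_{i+1}q_{i-1}$ and the new link. □

For $J\subseteq I$, let $f_J$ have value 1 on
$$\{p_i:i\in J\}\cup\{q_i:i\in I\setminus J\},$$
and value $L$ elsewhere. This is a label for $d$. Lower $d$ to obtain a saturated pattern $(U,H,d')$, and let $r$ be the map of Lemma 2 for $d'$. By Claim 2, $d'(p_i,q_i)\ge3$ for all $i\in I$.

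If $i\in J\setminus J'$, then $r(f_J)$ has value 1 at $p_i$, and $r(f_{J'})$ has value 1 at $q_i$. No label for $d'$ has value 1 at both. So the $2^{2^h}$ labels $r(f_J)$ are distinct, and the last assertion of Theorem 4 gives $\beta(3,L)\ge2^{2^h}$.

For $k>3$, add $k-3$ new paths $(s,z,t)$ to $H$, with $d=L+1$ on all new pairs. Any $k$ disjoint $st$-paths of length at most $L$ include these, and the argument is unchanged.

For $k=2$, delete the stem to entry $1$ of $R$, the stem to entry $-1$ of $R'$, and the edges $p_{i+2}q_i$. Raise $d(p_i,q_j)$ to $L+1$ for $i>j$. The proof of Claim 2 still forces the central path to cross from $p_i$ to $q_j$ with $j\le i$. No edge or usable link does so, and the pattern is deficient. A link $p_iq_i$ of length 2, with $i\in I$, again destroys deficiency. The map $f_J$ is a label whenever $J$ is an initial segment of $I$. The same argument now gives $2^h+1$ distinct minimal labels. ■

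When $L$ may depend on $n$, the same construction shows that the trivial bound $2^m$ has the right order in the exponent.

**Corollary 1.** *Fix $k\ge3$. For every large $n$, there is a hop limit $L=O(\log n)$ for which $\rho(K_n)=2^{\Theta(n^2)}$, in both versions.*

**Proof.** The pattern above has $|U|=O(2^h)$. Choose the largest $h$ such that $|U|\le n/2$ when $L=8h+9$. Then $|I|=\Omega(n)$.

For each node $w\notin U$, choose a set $J\subseteq I$ and join $w$ to the nodes where $f_J$ equals 1. Together with $H$, these edges form an infeasible set, because every detour joins a pair with $d=2$. The union of two different such sets contains a detour $(p_i,w,q_i)$, so it is feasible by Claim 2.

Hence there are at least $2^{|I|n/2}$ maximal infeasible sets. By Lemma 1, one inequality cuts off only $2^{O(\log^2n)}$ of them. ■

## 7. CONCLUDING REMARKS

For the two problems of [7] on complete graphs, we have determined the minimum size of a natural formulation up to a constant factor. For all fixed $k$ and $L$, the irredundant pattern inequalities attain the minimum on every graph up to a polynomial factor. Patterns also explain the partitions used for $L=4$: their classes are the minimal labels of a small obstruction.

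For fixed $k$ and $L$, inequalities (4) can be separated at 0–1 points in polynomial time. Feasibility can be tested by enumerating paths, so an infeasible set can be extended greedily to a maximal one. The complement of that set is the support of a violated inequality. We make no claim about fractional separation or about the strength of the linear relaxations.

The growth of $\beta(2,L)$ remains open. The doubly exponential construction confines the central path between two other paths, and we have found no substitute for this when only two paths are available. We ask whether $\log\beta(2,L)$ is bounded by a polynomial in $L$.
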